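# A SHORT PROOF OF THE EQUIVALENCE OF ANDERSON ACCELERATION AND GMRES BEFORE STAGNATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Ni [*SIAM J. Numer. Anal.*, 49 (2011), pp. 1715–1735] proved that, on a nonsingular linear problem, each iterate of untruncated Anderson acceleration results from one fixed-point step applied to a GMRES iterate, provided GMRES has not stagnated earlier. We give a short, self-contained proof of their theorem. Strict decrease of the residual norms makes the GMRES corrections a basis of the Krylov subspace, and applying the fixed-point map to the corresponding iterates identifies the next Anderson search space in one line. No orthogonal projections, leading coefficients, or case distinctions are needed, and the hypothesis of a nonzero residual is not used. Under the same condition of strict decrease, the argument also shows that Anderson acceleration finds a residual minimizer over the affine Krylov subspace when the problem is singular or the residual is measured in an arbitrary seminorm.

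**Key words.** Anderson acceleration, fixed-point iterations, generalized minimal residual method, Krylov subspaces

**AMS subject classifications.** 65F10, 65H10

## 1. Introduction.

The subject of this note is the following problem, together with a method for it that goes back to Anderson [1].

**Problem FP.** Find $x \in \mathbb{R}^n$ with $g(x) = x$, where $g : \mathbb{R}^n \to \mathbb{R}^n$.

We write $f(x) \equiv g(x) - x$ for the residual and state the method without truncation, so that every past iterate is kept.

**Algorithm AA. Untruncated Anderson Acceleration.**

> Choose $x_0$.
>
> For $j = 0, 1, \ldots$, take any solution $\alpha^{(j)} = (\alpha_0^{(j)}, \ldots, \alpha_j^{(j)})^T$ of
>
> $$\min_{\alpha} \Big\| \sum_{i=0}^{j} \alpha_i f(x_i) \Big\|_2 \quad \text{s.t.} \quad \sum_{i=0}^{j} \alpha_i = 1, \tag{1.1}$$
>
> and put $x_{j+1} = \sum_{i=0}^{j} \alpha_i^{(j)} g(x_i)$.

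In particular, $x_1 = g(x_0)$. For the history of the method and its relation to the DIIS method of Pulay [7], see Saad [9] and Chupin et al. [3].

The basic result on linear problems is due to Walker and Ni [14, Theorem 2.2]. It says that Algorithm AA is "essentially equivalent" to the generalized minimal residual (GMRES) method of Saad and Schultz [10], as long as the system is nonsingular and GMRES has not stagnated. Both methods minimize the residual norm over an affine subspace. The task is therefore to show that the differences $x_1 - x_0, \ldots, x_j - x_0$ span the Krylov subspace $\mathcal{K}_j$. We take this reduction from [14].

The usual way to finish is to show that these differences lie in $\mathcal{K}_j$ and then that they are linearly independent. The second step carries the difficulty. Walker and Ni base it on a lemma, proved with orthogonal projections, that keeps the $j$th GMRES residual out of $\mathcal{K}_j$ [14, Lemma 2.4]. Potra and Engler [6], who also allow general mixing parameters, track leading coefficients in the Krylov basis. They relate the first index of linear dependence to the grade of the initial residual and to the first stagnation of GMRES. Bucci and Durastante [2], treating sketched norms, argue by contradiction that either the $j$th GMRES correction lies in $\mathcal{K}_{j-1}$ or $\mathcal{K}_j$ is invariant. They assume strict decrease for one step more than [14] does. Tang et al. [12] obtain independence by assuming that their algorithm does not break down. Further proofs were given by Ni [5] and, for DIIS, by Rohwedder and Schneider [8]. We know these last two through the accounts in [14] and [3] and do not compare their details.

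Our aim is to show that independence of the Anderson differences need not be proved at all. Their span can be computed directly from the GMRES corrections, whose independence is immediate from the hypothesis. The ingredients have appeared before. That a correction in $\mathcal{K}_{j-1}$ forces stagnation is used in [6] and is the first of the two cases in [2]. Greif and He [4, proof of Theorem 2.6] note, in a study of nonlinear GMRES, that the corrections form a basis of $\mathcal{K}_j$, although they deduce this from [14, Lemma 2.4]. Generating the Krylov subspace with the iteration matrix is also familiar; see, e.g., Scieur [11]. Our contribution is to combine these observations in the identity (2.3) below, which replaces both the inclusion argument and the independence argument.

Section 2 contains the proof, followed by two known complements that the proof does not use. Section 3 extends the argument to seminorms and singular problems, and section 4 is a summary.

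All arithmetic is exact. The span of the empty set is $\{0\}$.

## 2. The equivalence on linear problems.

From now on $g(x) = Ax + b$, so that $f(x) = b - (I-A)x$. We denote the iterates of Algorithm AA by $x_j^{\mathrm{AA}}$ and set

$$\bar{x}_j \equiv \sum_{i=0}^{j} \alpha_i^{(j)} x_i^{\mathrm{AA}}, \qquad \mathcal{L}_j \equiv \operatorname{span}\{x_1^{\mathrm{AA}} - x_0, \ldots, x_j^{\mathrm{AA}} - x_0\}.$$

The combinations of $x_0^{\mathrm{AA}}, \ldots, x_j^{\mathrm{AA}}$ with coefficients summing to one make up $x_0 + \mathcal{L}_j$, and the affine maps $f$ and $g$ preserve such combinations. Thus step $j$ of the algorithm reads

$$\bar{x}_j \text{ minimizes } \|f\|_2 \text{ over } x_0 + \mathcal{L}_j, \qquad x_{j+1}^{\mathrm{AA}} = g(\bar{x}_j). \tag{2.1}$$

Let $r_0 \equiv f(x_0)$ and $\mathcal{K}_j \equiv \operatorname{span}\{(I-A)^i r_0 : 0 \le i < j\}$. The polynomials of degree less than $j$ in $I-A$ are the same as those in $A$. Hence $\mathcal{K}_j = \operatorname{span}\{A^i r_0 : 0 \le i < j\}$, and

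$$\mathcal{K}_j = \operatorname{span}\{r_0\} + A\mathcal{K}_{j-1}, \qquad j \ge 1. \tag{2.2}$$

By definition, $x_j^{\mathrm{GMRES}}$ minimizes $\|f\|_2$ over $x_0 + \mathcal{K}_j$. Its residual is $r_j \equiv f(x_j^{\mathrm{GMRES}})$. When $I-A$ is nonsingular, this is a full-rank least-squares problem on $\mathcal{K}_j$, so the minimizer is unique. Our setting is that of [14].

*Assumption* 2.1.

- The map is $g(x) = Ax + b$, where $A \in \mathbb{R}^{n \times n}$, $b \in \mathbb{R}^n$, and $I - A$ is nonsingular.
- Algorithm AA for $g$ and GMRES for $(I-A)x = b$ start from the same point $x_0$.

**THEOREM 2.2** (Walker and Ni). *Let Assumption* 2.1 *hold, let $k > 0$, and suppose that $\|r_j\|_2 < \|r_{j-1}\|_2$ whenever $0 < j < k$. Then, for $0 \le j \le k$,*

$$\mathcal{L}_j = \mathcal{K}_j, \qquad \sum_{i=0}^{j} \alpha_i^{(j)} x_i^{\mathrm{AA}} = x_j^{\mathrm{GMRES}}, \qquad x_{j+1}^{\mathrm{AA}} = g(x_j^{\mathrm{GMRES}}).$$

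*Remark* 2.3. The last two equalities with $j = k$ are the conclusion of [14, Theorem 2.2]. As in that paper, $k = 1$ is allowed, and so is stagnation at step $k$. The further hypothesis $r_{k-1} \ne 0$ made there is not needed; Proposition 2.5 explains its role.

*Proof.* Define the GMRES corrections $u_j \equiv x_j^{\mathrm{GMRES}} - x_0 \in \mathcal{K}_j$, so that $u_0 = 0$.

*Claim.* For $0 \le j < k$, the vectors $u_1, \ldots, u_j$ form a basis of $\mathcal{K}_j$.

Indeed, for $0 < i < k$, the point $x_0 + u_i$ has a smaller residual norm than every point of $x_0 + \mathcal{K}_{i-1}$. So $u_i$ lies outside $\mathcal{K}_{i-1}$, which contains $u_1, \ldots, u_{i-1}$. Thus $u_1, \ldots, u_j$ are independent, and the claim follows because $\dim \mathcal{K}_j \le j$.

We now use induction on $j$, the case $j = 0$ being immediate. Let $0 < j \le k$, and suppose that the conclusions hold for all $i < j$. For these $i$,

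$$x_{i+1}^{\mathrm{AA}} - x_0 = g(x_0 + u_i) - x_0 = r_0 + Au_i.$$

By the claim and (2.2),

$$\mathcal{L}_j = \operatorname{span}\{r_0,\ r_0 + Au_1,\ \ldots,\ r_0 + Au_{j-1}\} = \operatorname{span}\{r_0\} + A\mathcal{K}_{j-1} = \mathcal{K}_j. \tag{2.3}$$

The minimization in (2.1) is therefore the one whose unique solution is $x_j^{\mathrm{GMRES}}$. Hence $\bar{x}_j = x_j^{\mathrm{GMRES}}$ and $x_{j+1}^{\mathrm{AA}} = g(x_j^{\mathrm{GMRES}})$. ∎

*Remark* 2.4. The spanning vectors in (2.3) may be dependent when $j = k$, and the identity holds either way. This is why the proof never has to decide whether the Krylov subspaces are still growing. Independence bears only on the uniqueness of the coefficients in (1.1) (cf. [14, Remark 2.5 and Proposition 2.6]), which can be settled afterwards as follows.

**PROPOSITION 2.5.** *Under the hypotheses of Theorem* 2.2, *problem* (1.1) *has a unique solution for each $j < k$. It has a unique solution for $j = k$ if and only if $r_{k-1} \ne 0$.*

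*Proof.* For $j \le k$, the solutions of (1.1) are the ways of writing $x_j^{\mathrm{GMRES}}$ as an affine combination of $x_0^{\mathrm{AA}}, \ldots, x_j^{\mathrm{AA}}$. There is just one exactly when $\mathcal{L}_j = \mathcal{K}_j$ has dimension $j$. By the claim, this holds for $j < k$, and it fails for $j = k$ exactly when $\mathcal{K}_k = \mathcal{K}_{k-1}$.

If $\mathcal{K}_k = \mathcal{K}_{k-1}$, then this subspace contains $r_0$, and the nonsingular matrix $I - A$ maps it into, hence onto, itself. So $r_0 \in (I-A)\mathcal{K}_{k-1}$, which gives $r_{k-1} = 0$. Conversely, if $r_{k-1} = 0$, then

$$x_k^{\mathrm{AA}} = g(x_{k-1}^{\mathrm{GMRES}}) = x_{k-1}^{\mathrm{GMRES}} \in x_0 + \mathcal{L}_{k-1}.$$

Thus $\mathcal{L}_k = \mathcal{L}_{k-1}$, that is, $\mathcal{K}_k = \mathcal{K}_{k-1}$. ∎

*Remark* 2.6. Theorem 2.2 describes Algorithm AA through the first step at which the GMRES residual norm fails to decrease. From then on the Anderson iterates are constant, as was observed in [14, Proposition 2.8 and footnote 6]; see also [6]. We include the short argument.

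**PROPOSITION 2.7.** *Under the hypotheses of Theorem* 2.2, *if $\|r_k\|_2 = \|r_{k-1}\|_2$, then $x_j^{\mathrm{AA}} = x_k^{\mathrm{AA}}$ for all $j \ge k$.*

*Proof.* Uniqueness of the minimizer over $x_0 + \mathcal{K}_k$ gives $x_k^{\mathrm{GMRES}} = x_{k-1}^{\mathrm{GMRES}}$. Suppose that $x_k^{\mathrm{AA}} = \cdots = x_j^{\mathrm{AA}}$ for some $j \ge k$. Then $\mathcal{L}_j = \mathcal{L}_k = \mathcal{K}_k$, so (2.1) yields $x_{j+1}^{\mathrm{AA}} = g(x_{k-1}^{\mathrm{GMRES}}) = x_k^{\mathrm{AA}}$. The result follows by induction. ∎

## 3. Other norms and singular problems.

The Euclidean norm in (1.1) is sometimes replaced by another measure of the residual. Toth and Kelley [13] consider the $\ell^1$ and $\ell^\infty$ norms. Bucci and Durastante [2] use the seminorm $v \mapsto \|\Theta v\|_2$, where $\Theta$ is a sketching matrix.

In the proof of Theorem 2.2, the Euclidean norm and the nonsingularity of $I - A$ served only to make the minimizers unique. Both can be dropped if we let the algorithm choose among the minimizers. We keep the notation of section 2.

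*Assumption* 3.1.

- The map is $g(x) = Ax + b$, with $A \in \mathbb{R}^{n \times n}$ and $b \in \mathbb{R}^n$ arbitrary.
- Algorithm AA is run with a fixed seminorm $\|\cdot\|$ in place of $\|\cdot\|_2$.

A seminorm attains its minimum on every affine subspace of $\mathbb{R}^n$, since it induces a norm on the quotient by its kernel. Thus every step of the algorithm can be carried out, and we may define $\rho_j \equiv \min\{\|f(x)\| : x \in x_0 + \mathcal{K}_j\}$.

**THEOREM 3.2.** *Let Assumption* 3.1 *hold, let $k > 0$, and suppose that $\rho_j < \rho_{j-1}$ whenever $0 < j < k$. Then, for $0 \le j \le k$, the point $\bar{x}_j$ minimizes $\|f\|$ over $x_0 + \mathcal{K}_j$, and $x_{j+1}^{\mathrm{AA}} = g(\bar{x}_j)$.*

*Remark* 3.3. For a sketched seminorm for which the minimizers are unique, this gives the conclusion of [2, Theorem 1] without requiring strict decrease at step $k$.

*Proof.* Relations (2.1), with $\|\cdot\|$ in place of $\|\cdot\|_2$, and (2.2) remain valid. The case $j = 0$ is immediate. Let $0 < j \le k$, suppose that the conclusion holds for all $i < j$, and put $u_i \equiv \bar{x}_i - x_0 \in \mathcal{K}_i$ for these $i$.

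For $0 < i < j$ we have $\|f(x_0 + u_i)\| = \rho_i < \rho_{i-1}$, so $u_i \notin \mathcal{K}_{i-1}$. Hence $u_1, \ldots, u_{j-1}$ form a basis of $\mathcal{K}_{j-1}$. Since $u_0 = 0$ and $x_{i+1}^{\mathrm{AA}} - x_0 = r_0 + Au_i$ for $i < j$, the computation (2.3) gives $\mathcal{L}_j = \mathcal{K}_j$. The conclusion for $j$ is now (2.1). ∎

## 4. Concluding summary.

We have proved the theorem of Walker and Ni in full from two observations. First, while the GMRES residual norms decrease strictly, the GMRES corrections form a basis of the Krylov subspace. Second, the starting point and the images of the GMRES iterates under the affine map $g$ then affinely span the next GMRES search space. Since those images are the Anderson iterates, the two methods solve the same minimization problem.

The remaining hypotheses in [14] concern only uniqueness. The Euclidean norm and the nonsingularity of $I - A$ make the minimizing point unique, and without them Algorithm AA still finds one of the minimizers (Theorem 3.2). The condition $r_{k-1} \ne 0$ makes the coefficients at step $k$ unique (Proposition 2.5). All of these results are for affine maps and for the method without truncation.

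## REFERENCES

Statement numbers in [2], [4], and [6] refer to the arXiv versions.

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[2] A. Bucci and F. Durastante, *An equivalence result for sketched Anderson acceleration and sketched GMRES*, arXiv:2607.04904, 2026.

[3] M. Chupin, M.-S. Dupuy, G. Legendre, and É. Séré, *Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 2785–2825.

[4] C. Greif and Y. He, *Convergence properties of nonlinear GMRES applied to linear systems*, arXiv:2502.05355, 2025.

[5] P. Ni, *Anderson Acceleration of Fixed-Point Iteration with Applications to Electronic Structure Computations*, Ph.D. thesis, Worcester Polytechnic Institute, Worcester, MA, 2009.

[6] F. A. Potra and H. Engler, *A characterization of the behavior of the Anderson acceleration on linear problems*, Linear Algebra Appl., 438 (2013), pp. 1002–1011; arXiv:1102.0796.

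[7] P. Pulay, *Convergence acceleration of iterative sequences. The case of SCF iteration*, Chem. Phys. Lett., 73 (1980), pp. 393–398.

[8] T. Rohwedder and R. Schneider, *An analysis for the DIIS acceleration method used in quantum chemistry calculations*, J. Math. Chem., 49 (2011), pp. 1889–1914.

[9] Y. Saad, *Acceleration methods for fixed-point iterations*, Acta Numer., 34 (2025), pp. 805–890.

[10] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[11] D. Scieur, *Generalized framework for nonlinear acceleration*, arXiv:1903.08764, 2019.

[12] Z. Tang, T. Xu, H. He, Y. Saad, and Y. Xi, *Anderson acceleration with truncated Gram–Schmidt*, arXiv:2403.14961, 2024.

[13] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

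[14] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.
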